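# Projection complexity of finite convergence for monotone variational inequalities under weak sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine, up to absolute constant factors, how many projections onto the feasible set are needed to solve a weakly sharp variational inequality exactly. The mapping is assumed to be monotone and $L$-Lipschitz on the whole Hilbert space. It is also assumed to be constant on the solution set, as it is when the solution is unique. The method knows $L$, the modulus $\alpha$ of weak sharpness, a bound $D$ on the initial distance to the solution set, and a bound $G$ on the norm of the mapping on that set. For $\kappa=LD/\alpha\ge1$ and $\Gamma=G/\alpha\ge1$, the worst-case number of projections over all dimensions has the order
$$\min\Big\{\kappa,\ \Gamma\sqrt{1+\ln_+(\kappa/\Gamma)},\ \Gamma^2\Big\}.$$
In particular, it stays bounded as $L$ and $D$ grow. A deterministic method attains this order with $O(\kappa)$ evaluations of the mapping. The lower bound holds even for randomized methods that know the mapping completely. For bounded feasible sets accessed by linear minimization, the optimal number of calls has the order $\min\{\kappa,\Gamma\}^2$.

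**Keywords** Variational inequality · Weak sharpness · Finite convergence · Projection complexity · Lower bounds

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 90C60

## 1 Introduction

Variational inequalities (VIs) give a common form to optimality conditions, complementarity problems and equilibrium models (Facchinei and Pang 2003). A projection method for a VI evaluates a mapping $F$ and projects onto a convex set $C$. Each projection is itself an optimization problem, and it can cost much more than an evaluation.

The classical methods differ in how they spend these two operations. An iteration of the extragradient method (Korpelevich 1976) takes two of each. Popov (1980) saves one evaluation. The Forward–Backward–Forward (FBF) method (Tseng 2000) and the subgradient extragradient method (Censor et al. 2011) save one projection onto $C$. In all four methods the two counts remain proportional.

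Weak sharpness allows such methods to reach an exact solution. The notion comes from Burke and Ferris (1993) for minimization and from Marcotte and Zhu (1998) for VIs. Related finite convergence results appear in Rockafellar (1976), Matsushita and Xu (2014) and Al-Homidan et al. (2017). Let $L$ be the Lipschitz constant of $F$, $\alpha$ the modulus of weak sharpness, $D$ a bound on the initial distance to the solution set, and $\kappa=LD/\alpha$. Trinh et al. (2022) proved that, for monotone $F$ and suitable step sizes, the four methods above reach a solution in $O(1+\kappa^2)$ iterations. Their argument for tightness uses a one-dimensional example solved in one or two steps. It leaves open how many projections an exact solution requires.

For approximate solutions, different operations have been counted separately before. Thekumparampil et al. (2020) minimize a Lipschitz convex function to accuracy $\varepsilon$ with $O(1/\varepsilon)$ projections. Lan and Ouyang (2021) separate the calls to two components of a monotone mapping. Mahdavi et al. (2012) and Yang et al. (2017) need very few projections, but they query a constraint function at every step. Juditsky and Nemirovski (2016) solve monotone VIs by linear minimization over $C$. Lower bounds for linear and weak proximal oracles in convex minimization are given by Lan (2013), Grimmer and Liu (2026) and Garber (2026). The usual way to exploit sharpness is to restart a method whenever the error has been halved (Roulet and d'Aspremont 2020). In our setting this gives a number of projections proportional to $\ln\kappa$ (Remark 5.1), which turns out not to be optimal.

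In this paper we find the optimal order. We assume that $F$ is monotone and Lipschitz on the whole space and constant on the solution set, with norm at most $G$ there, and that $L,\alpha,G,D$ are known. Constancy holds in the setting of Marcotte and Zhu (1998), but Trinh et al. (2022) do not require it. Put $\Gamma=G/\alpha$. For $\kappa,\Gamma\ge1$, the necessary and sufficient number of projections, in the worst case over all dimensions, has the order
$$
K(\kappa,\Gamma)=\begin{cases}
\kappa, & \kappa\le\Gamma,\\
\Gamma\sqrt{1+\ln(\kappa/\Gamma)}, & \Gamma\le\kappa\le\Gamma e^{\Gamma^2-1},\\
\Gamma^2, & \kappa\ge\Gamma e^{\Gamma^2-1}.
\end{cases}\tag{1}
$$
This is the minimum displayed in the abstract, where $\ln_+=\max\{\ln,0\}$. The upper bound (Theorem 5.1) is attained with $O(\kappa)$ evaluations, which is also optimal for deterministic methods when $\Gamma\ge\sqrt2$ (Theorem 6.3). The lower bound (Theorem 6.1) allows randomization and complete knowledge of $F$. If $C$ is bounded and projections are replaced by linear minimization, the optimal order is $\min\{\kappa,\Gamma\}^2$ (Theorems 4.2 and 6.2).

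The square root in (1) arises as follows. Our method keeps an estimate of the value of $-F$ on the solution set, whose squared error is initially at most $G^2$. A round that takes $m\ge2$ projections to halve the distance bound uses up about $m^2\alpha^2$ of this budget. Hence $J$ rounds take $O(J+\Gamma\sqrt J)$ projections in total. The hard examples spread the same budget evenly over $J$ scales.

Section 2 collects the assumptions and two lemmas. Section 3 proves the square-root estimate, and Sect. 4 proves the estimates that do not depend on $L$ and $D$. Section 5 combines them. Section 6 contains the lower bounds.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, the set $C\subset H$ is nonempty, closed and convex, and $F:H\to H$. The problem VI$(C,F)$ asks for $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{2}$$
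Its solution set $C^*$ is closed and convex when $F$ is monotone and continuous. We write $d(x)=\operatorname{dist}(x,C^*)$. The tangent and normal cones to $C$ at $x$ are $T_C(x)$ and $N_C(x)$. For $x\in C$, the metric projection satisfies
$$x=P_C(z)\iff z-x\in N_C(x).\tag{3}$$

Marcotte and Zhu (1998) call $C^*$ weakly sharp if
$$-F(x^*)\in\operatorname{int}\bigcap_{x\in C^*}[T_C(x)\cap N_{C^*}(x)]^\circ\quad\text{for all }x^*\in C^*,$$
where $^\circ$ denotes the polar cone. When $F$ is constant on $C^*$, this holds exactly when there is $\alpha>0$, called a modulus, such that
$$\langle F(x^*),v\rangle\ge\alpha\|v\|\quad\text{for all }x^*\in C^*,\ v\in T_C(x^*)\cap N_{C^*}(x^*).\tag{4}$$

**Assumption 2.1** The positive constants $L,\alpha,G,D$, with $G\ge\alpha$, satisfy the following.

- $F$ is monotone and $L$-Lipschitz on $H$.
- $C^*$ is nonempty and weakly sharp with modulus $\alpha$.
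- $F$ takes a single value $-u^*$ on $C^*$, and $\|u^*\|\le G$.
- The starting point $x_0\in C$ satisfies $d(x_0)\le D$.

The mapping $F$ is constant on $C^*$ if the solution is unique. It is also constant there if $F$ is pseudo-monotone$^+$ (Marcotte and Zhu 1998), for instance if $F$ is cocoercive or is the gradient of a convex function.

Assumption 2.1 is in force in Sects. 2–5, except in Remark 5.1. We put
$$\kappa=\frac{LD}{\alpha},\qquad \Gamma=\frac G\alpha,\qquad E(q)=\|q-u^*\|^2 .$$

A *method* receives $x_0,L,\alpha,G,D$. It may evaluate $F$ and $P_C$ at arbitrary points of $H$, and it has no other access to the problem. Its queries and its output are measurable functions of these data, the earlier answers and, if it is randomized, a random seed. All constants in $O(\cdot)$ are absolute. We have not tried to make them small.

**Lemma 2.1** *Let $x^*\in C^*$, $x\in C$, $u\in N_C(x)$, $y\in H$ and $v=-F(y)$. Then*
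$$\langle u-u^*,x-x^*\rangle\ge\alpha d(x),\qquad \langle v-u^*,x^*-y\rangle\ge0.\tag{5}$$
*Consequently $\langle F(x)+u,x-x^*\rangle\ge\alpha d(x)$, and $\|F(x)+u\|<\alpha$ implies $x\in C^*$.*

**Proof** Let $\bar x=P_{C^*}(x)$. Then $x-\bar x\in T_C(\bar x)\cap N_{C^*}(\bar x)$, so (4) gives $\langle -u^*,x-\bar x\rangle\ge\alpha d(x)$. Adding $\langle -u^*,\bar x-x^*\rangle\ge0$ and $\langle u,x-x^*\rangle\ge0$ yields the first inequality in (5). The second is the monotonicity of $F$. Their sum with $y=x$ is the next claim. For $x^*=\bar x$ it gives $\alpha d(x)\le\|F(x)+u\|\,d(x)$, which proves the last one. □

The next lemma approximates a resolvent of $F$ without using $C$. The iteration and its potential are those of the fast extragradient method of Lee and Kim (2021). We include the proof to obtain a relative error bound in Hilbert space.

**Lemma 2.2** *Given $p,q\in H$ and $\gamma>0$, at most $10+8L/\gamma$ evaluations of $F$ suffice to compute a point $y$, together with $F(y)$, such that*
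$$\|F(y)+q+\gamma(y-p)\|\le\frac\gamma2\|y-p\|.\tag{6}$$

**Proof** Let $T(z)=F(z)+q+\gamma(z-p)$ and $\lambda=1/(L+\gamma)$. Then $T$ is monotone and $1/\lambda$-Lipschitz. Starting from $z_0=p$, define
$$z_{k+1/2}=z_k+\frac{p-z_k}{k+1}-\frac{k\lambda}{k+1}T(z_k),\qquad z_{k+1}=z_k+\frac{p-z_k}{k+1}-\lambda T(z_{k+1/2}).$$
Put $g_k=kT(z_k)$ and $h_k=(k+1)T(z_{k+1/2})$. Since $(k+1)(z_{k+1}-z_{k+1/2})=\lambda(g_k-h_k)$, Lipschitz continuity gives $\|g_{k+1}-h_k\|\le\|g_k-h_k\|$, that is,
$$\|g_{k+1}\|^2-\|g_k\|^2\le2\langle h_k,g_{k+1}-g_k\rangle .$$
We also have $(k+1)(z_{k+1}-z_k)=p-z_k-\lambda h_k$ and $k(z_{k+1}-z_k)=p-z_{k+1}-\lambda h_k$. Multiplying $\langle T(z_{k+1})-T(z_k),z_{k+1}-z_k\rangle\ge0$ by $k(k+1)$ therefore gives
$$\langle g_{k+1},z_{k+1}-p\rangle-\langle g_k,z_k-p\rangle\le-\lambda\langle h_k,g_{k+1}-g_k\rangle .$$
Thus $\frac\lambda2\|g_k\|^2+\langle g_k,z_k-p\rangle$ is nonincreasing. It vanishes at $k=0$, so
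$$\|T(z_k)\|\le \frac{2(L+\gamma)}{k}\|z_k-p\|\quad\text{for }k\ge1.$$
Take $y=z_k$ with $k=\lceil4(L+\gamma)/\gamma\rceil$. As $z_{1/2}=z_0$, this uses $2k\le10+8L/\gamma$ evaluations. □

## 3 Projective splitting method

We work with pairs $(p,q)$, where $p$ estimates a solution and $q$ estimates $u^*$. A *step* from $(p,q)$ with parameter $\gamma>0$ is
$$
\begin{aligned}
&x=P_C(p+q/\gamma), && u=q+\gamma(p-x),\\
&y\text{ given by Lemma 2.2}, && v=-F(y),\\
&p^+=p-\frac{u-v}{4\gamma}, && q^+=q-\frac\gamma4(x-y).
\end{aligned}\tag{7}
$$
This is an inexact projective splitting step (Eckstein and Svaiter 2008, 2009) with a fixed step length. It uses one projection. Weak sharpness adds a term to its usual Fejér inequality.

**Lemma 3.1** *For every $x^*\in C^*$, the step (7) satisfies*
$$\gamma^2\|p^+-x^*\|^2+E(q^+)\le\gamma^2\|p-x^*\|^2+E(q)-\frac{\gamma\alpha}2d(x).\tag{8}$$

**Proof** Put $a=\gamma(p-x)$, $b=\gamma(y-p)$ and $e=F(y)+q+b$. Then $u-q=a$, $v-q=b-e$ and $\|e\|\le\|b\|/2$. The left side of (8) equals
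$$\gamma^2\|p-x^*\|^2+E(q)-\frac\gamma2S+\frac1{16}W,$$
where $S=\langle u-v,p-x^*\rangle+\langle x-y,q-u^*\rangle$ and $W=\|u-v\|^2+\gamma^2\|x-y\|^2$. Expanding the inner products shows that
$$S=\langle u-u^*,x-x^*\rangle+\langle v-u^*,x^*-y\rangle+\langle u-q,p-x\rangle+\langle v-q,y-p\rangle .$$
By (3) we have $u\in N_C(x)$, so (5) gives
$$\gamma S\ge\gamma\alpha d(x)+\|a\|^2+\tfrac12\|b\|^2 .$$
On the other hand,
$$
\begin{aligned}
W&=\|a-b+e\|^2+\|a+b\|^2=2\|a\|^2+2\|b\|^2+2\langle a-b,e\rangle+\|e\|^2\\
&\le2\|a\|^2+\|a\|\|b\|+\tfrac{13}4\|b\|^2\le3\|a\|^2+\tfrac72\|b\|^2 .
\end{aligned}
$$
Hence $-\frac\gamma2S+\frac1{16}W\le-\frac{\gamma\alpha}2d(x)$. □

Let $\eta>0$ and let $m$ be a positive integer. The *trial* $\mathcal T(p,q,\eta,m)$ performs $m$ steps from $(p,q)$ with $\gamma=\eta/m$. Let $(p',q')$ be the last pair, let $\bar x\in C$ be the mean of the $m$ projected points, and put
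$$r=\frac{\eta\|p'-p\|}{m^2\alpha}.$$
The trial is *accepted* if $r\le1/16$ and *rejected* otherwise. Its *dual output* is
$$\hat q=q'\quad\text{if it is accepted},\qquad \hat q=q+\frac{q'-q}{16r}\quad\text{if it is rejected}.$$
A trial costs $m$ projections and at most $10m+8Lm^2/\eta$ evaluations. The following lemma shows that both outcomes are useful.

**Lemma 3.2** *An accepted trial satisfies*
$$E(\hat q)\le E(q)+\frac{\eta\alpha}8d(p)-\frac{\eta\alpha}2d(\bar x),\tag{9}$$
*and a rejected trial satisfies*
$$E(\hat q)\le E(q)+\frac{\eta\alpha}8d(p)-\frac{m^2\alpha^2}{256}.\tag{10}$$

**Proof** Let $x^*=P_{C^*}(p)$ and $\delta=\|p'-p\|$. Then
$$\|p-x^*\|^2-\|p'-x^*\|^2\le2\delta d(p)-\delta^2,\qquad \gamma^2\delta=r\eta\alpha,\qquad\gamma\delta=rm\alpha .$$
Summing (8) over the $m$ steps and using the convexity of $d$, we obtain
$$E(q')+\frac{\eta\alpha}2d(\bar x)\le E(q)+2r\eta\alpha\,d(p)-r^2m^2\alpha^2.\tag{11}$$
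For $r\le1/16$ this gives (9). For $r>1/16$, put $t=1/(16r)\in(0,1)$. The convexity of $E$ and (11) give
$$E(\hat q)\le E(q)+t\big(E(q')-E(q)\big)\le E(q)+\frac{\eta\alpha}8d(p)-\frac r{16}m^2\alpha^2,$$
which implies (10). □

The method starts from $p_0=x_0$ and $q_0=0$, and uses $\eta_j=2^j\cdot 8G^2/(\alpha D)$. Round $j=0,1,\dots$ is as follows.

1. Run $\mathcal T(p_j,q_j,\eta_j,m)$ for $m=1,2,4,\dots$, always from the same pair, until a trial is accepted. Let $m_j$ be its length, $\bar x_j$ its mean point and $\hat q_j$ its dual output.
2. Let $\tilde q_j$ be the dual output of the last rejected trial. If $m_j=1$, let $\tilde q_j=q_j$.
3. Set $p_{j+1}=\bar x_j$ and $q_{j+1}=(\hat q_j+\tilde q_j)/2$.

Adapting a splitting parameter to observed residuals is a familiar idea (He et al. 2000). What matters here is that the dual output of the rejected trial is kept, because it pays for the length of the round.

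**Theorem 3.1** *Under Assumption 2.1, every round is finite. For each $J\ge1$, the point $p_J\in C$ satisfies $d(p_J)\le2^{1-J}D$. It is computed with at most*
$$2J+128\,\Gamma\sqrt J$$
*projections and $O(\kappa+J+\Gamma\sqrt J)$ evaluations of $F$.*

**Proof** Define
$$\Psi_j=E(q_j)+\frac{\eta_j\alpha}8d(p_j),$$
so that $\Psi_0\le2G^2$. By (10), a rejected trial in round $j$ has $m^2\alpha^2\le256\Psi_j$. Hence the round is finite. Lemma 3.2 gives
$$E(\hat q_j)\le\Psi_j-\frac{\eta_j\alpha}2d(p_{j+1}),\qquad E(\tilde q_j)\le\Psi_j-\frac{(m_j^2-1)\alpha^2}{1024}.$$
The second inequality follows from (10) with $m=m_j/2$ when $m_j\ge2$, and it is trivial when $m_j=1$. We average the two inequalities and use $\eta_{j+1}=2\eta_j$ to get
$$\Psi_{j+1}\le\Psi_j-\frac{(m_j^2-1)\alpha^2}{2048}.$$
It follows that
$$d(p_J)\le\frac{16G^2}{\eta_J\alpha}=2^{1-J}D,\qquad\sum_{j<J}(m_j^2-1)\le4096\,\Gamma^2.\tag{12}$$

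Round $j$ uses fewer than $2m_j$ projections. By (12) and the Cauchy–Schwarz inequality,
$$2\sum_{j<J}m_j\le2\sqrt{J(J+4096\Gamma^2)}\le2J+128\Gamma\sqrt J .$$
Round $j$ uses at most $20m_j+\frac{32}3Lm_j^2/\eta_j$ evaluations. Since $L/\eta_0=\kappa/(8\Gamma^2)$ and $\Gamma\ge1$, (12) gives
$$\sum_{j<J}\frac{Lm_j^2}{\eta_j}\le\frac L{\eta_0}\big(4096\Gamma^2+2\big)=O(\kappa).$$
This proves the bound on evaluations. □

## 4 Dual correction method

Theorem 3.1 spends at least one projection on each scale. We now pass through arbitrarily many scales without projecting. If $u\in N_C(x)$, then $P_C(x+u/\eta)=x$ for every $\eta>0$. Hence the trial $\mathcal T(x,u,\eta,1)$ needs no projection, and its mean point is $x$.

**Lemma 4.1** *Let $x\in C$ and $u\in N_C(x)$ satisfy $\|F(x)+u\|\ge\alpha$, and let a positive number $R\ge d(x)$ be given. With no projection and $O(1+LR/\alpha)$ evaluations of $F$, one can compute a point $q$ such that*
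$$E(q)\le E(u)-\frac{\alpha^2}{512}.\tag{13}$$

**Proof** Put $\bar\eta=\alpha/(64R)$. Run $\mathcal T(x,u,\eta,1)$ for $\eta=\bar\eta,2\bar\eta,4\bar\eta,\dots$ until a trial is rejected.

In such a trial $r=\|F(y)+u\|/(4\alpha)$, and (6) gives $\eta\|y-x\|\le2\|F(y)+u\|$. If the trial is accepted, then $\|F(y)+u\|\le\alpha/4$, so
$$\alpha\le\|F(x)+u\|\le L\|x-y\|+\frac\alpha4\le\frac{L\alpha}{2\eta}+\frac\alpha4 .$$
This forces $\eta<L$. Thus the search ends. An accepted trial costs at most $18L/\eta$ evaluations, so the total is at most $10+36L/\bar\eta=O(1+LR/\alpha)$.

If the first trial is rejected, let $q$ be its dual output. Since $\bar\eta\alpha d(x)/8\le\alpha^2/512$, (13) follows from (10).

Otherwise, let $\hat q$ and $\tilde q$ be the dual outputs of the last two trials, with parameters $\eta$ and $2\eta$. By Lemma 3.2,
$$E(\hat q)\le E(u)-\frac38\eta\alpha d(x),\qquad E(\tilde q)\le E(u)+\frac14\eta\alpha d(x)-\frac{\alpha^2}{256}.$$
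Then $q=(\hat q+\tilde q)/2$ satisfies (13). □

Put $\gamma=\alpha^2/(4096\,GD)$, $R=4096\,\Gamma^3D$ and $q_1=0$. For $k=1,2,\dots$, the dual correction method computes
$$x_k=P_C(x_0+q_k/\gamma),\qquad u_k=q_k+\gamma(x_0-x_k)\in N_C(x_k).\tag{14}$$
It stops if $\|F(x_k)+u_k\|<\alpha$. Otherwise it obtains $q_{k+1}$ by applying Lemma 4.1 to $x_k$, $u_k$ and $R$. The counting argument below is of the same type as the perceptron bound of Novikoff (1962).

**Theorem 4.1** *Under Assumption 2.1, the dual correction method stops at a point of $C^*$ after at most $1024\,\Gamma^2+1$ projections and $O(\Gamma^2+\Gamma^5\kappa)$ evaluations of $F$.*

**Proof** Suppose that $t=\|q_k-u^*\|\le G$, which is true for $k=1$. Put $s=\|u_k-u^*\|$ and $x^*=P_{C^*}(x_0)$. By (14),
$$\gamma(x_k-x^*)=\gamma(x_0-x^*)+(q_k-u^*)-(u_k-u^*).$$
Taking the inner product with $u_k-u^*$ and using (5), we get
$$0\le\gamma\alpha d(x_k)\le s(\gamma D+t-s).$$
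Since $\gamma D\le G$, this has two consequences. First,
$$d(x_k)\le\frac{(t+\gamma D)^2}{4\gamma\alpha}\le\frac{G^2}{\gamma\alpha}=R,$$
so Lemma 4.1 applies if the method does not stop. Second, $s\le t+\gamma D$, and therefore
$$E(u_k)\le E(q_k)+3G\gamma D\le E(q_k)+\frac{\alpha^2}{1024}.$$
If the method does not stop, (13) now gives $E(q_{k+1})\le E(q_k)-\alpha^2/1024$. In particular $\|q_{k+1}-u^*\|\le G$, and the induction continues.

As $E(q_1)\le G^2$, there are at most $1024\Gamma^2$ corrections. Each uses $O(1+\Gamma^3\kappa)$ evaluations. The last point lies in $C^*$ by Lemma 2.1. □

Lemma 4.1 also gives a method without projections. A *linear minimization call* returns some minimizer over $C$ of a given continuous linear function.

**Theorem 4.2** *Let Assumption 2.1 hold, and let $C$ be bounded, with a known bound $R>0$ on its diameter. Then a point of $C^*$ can be computed with at most $512\min\{\kappa,\Gamma\}^2+1$ linear minimization calls, no projection, and $O(1+LR/\alpha)$ evaluations of $F$ per call.*

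**Proof** Take $q_1=0$ if $G\le LD$, and $q_1=-F(x_0)$ otherwise. Then $E(q_1)\le\min\{G,LD\}^2$. In place of (14), let $x_k$ minimize $\langle-q_k,\cdot\rangle$ over $C$, and put $u_k=q_k\in N_C(x_k)$. We have $d(x_k)\le R$. By (13), every iteration at which the method does not stop decreases $E$ by at least $\alpha^2/512$. Lemma 2.1 shows that the last point is a solution. □

## 5 Combined method

The last ingredient is the FBF method of Tseng (2000) with $\lambda=1/(2L)$:
$$y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=y_n-\lambda\big(F(y_n)-F(x_n)\big).$$
We stop and return $y_n$ when $\|x_{n+1}-x_n\|<\lambda\alpha$. Keeping the sharpness term in Tseng's inequality turns the quadratic estimate of Trinh et al. (2022, Theorem 4.1) into a linear one.

**Lemma 5.1** *The FBF method returns a point of $C^*$ after at most $1+8Ld(x_0)/\alpha$ iterations.*

**Proof** By (3), $(x_n-x_{n+1})/\lambda\in F(y_n)+N_C(y_n)$. Lemma 2.1 shows that the returned point is a solution. It also gives, for $x^*\in C^*$,
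$$
\begin{aligned}
\|x_{n+1}-x^*\|^2-\|x_n-x^*\|^2
&=\|x_{n+1}-y_n\|^2-\|x_n-y_n\|^2-2\langle x_n-x_{n+1},y_n-x^*\rangle\\
&\le-\tfrac34\|x_n-y_n\|^2-2\lambda\alpha d(y_n),
\end{aligned}
$$
where we used $\|x_{n+1}-y_n\|\le\frac12\|x_n-y_n\|$.

Suppose that the stopping test fails at $n$. Then $x_n\notin C^*$ and $\|x_n-y_n\|\ge\frac23\lambda\alpha$. Take $x^*=P_{C^*}(x_n)$ and use $d(x_n)\le\|x_n-y_n\|+d(y_n)$ to obtain
$$d(x_{n+1})^2\le d(x_n)^2-\tfrac12\lambda\alpha\,d(x_n).$$
Hence $d(x_n)\ge\lambda\alpha/2$ and $d(x_{n+1})\le d(x_n)-\lambda\alpha/4$. This can happen at most $8Ld(x_0)/\alpha$ times. □

**Theorem 5.1** *Let Assumption 2.1 hold with $\kappa\ge1$. There is a deterministic method that, given $x_0,L,\alpha,G,D$, returns a point of $C^*$ after $O(K(\kappa,\Gamma))$ projections and $O(\kappa)$ evaluations of $F$.*

**Proof** We treat the three cases of (1). Note that $1\le K(\kappa,\Gamma)\le\kappa$ in each of them.

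If $\kappa\le\Gamma$, we use the FBF method and Lemma 5.1.

Suppose that $\kappa>\Gamma$ and $\Lambda:=1+\ln(\kappa/\Gamma)\le\Gamma^2$. Run $J=1+\lceil\log_2(\kappa/\Gamma)\rceil$ rounds of the method of Sect. 3. We have $J\le2\Lambda\le2\Gamma\sqrt\Lambda$. By Theorem 3.1, these rounds take $O(\Gamma\sqrt\Lambda)$ projections and $O(\kappa)$ evaluations, and
$$d(p_J)\le D\Gamma/\kappa=G/L .$$
The FBF method started at $p_J$ then finds a solution in at most $1+8\Gamma$ iterations.

Finally, suppose that $\kappa>\Gamma$ and $\Lambda>\Gamma^2$, so that $K(\kappa,\Gamma)=\Gamma^2\le\kappa$. Run $J=1+\lceil5\log_2\Gamma\rceil$ rounds of the method of Sect. 3. Since $J=O(\Gamma^2)$, they take $O(\Gamma^2)$ projections and $O(\kappa)$ evaluations, and $d(p_J)\le D\Gamma^{-5}$. Now apply Theorem 4.1 with $p_J$ in place of $x_0$ and $D\Gamma^{-5}$ in place of $D$. It yields a solution after $O(\Gamma^2)$ further projections and $O(\Gamma^2+\kappa)=O(\kappa)$ further evaluations. □

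**Remark 5.1** A weaker bound holds if $F$ is not constant on $C^*$. Suppose instead that
$$\|F(x^*)\|\le G,\qquad\langle F(x^*),x-x^*\rangle\ge\alpha d(x)\qquad\text{for all }x^*\in C^*,\ x\in C .$$
Lemmas 2.1, 3.1 and 5.1 remain valid with $u^*=-F(x^*)$. If $d(p)\le D'$, perform $\lceil8\Gamma\rceil$ steps (7) from $(p,0)$ with $\gamma=G/D'$. Summing (8) shows that the mean point satisfies $d(\bar x)\le D'/2$. Restarting until $D'\le G/L$ and finishing with FBF takes $O(\Gamma(1+\ln_+(\kappa/\Gamma)))$ projections. We do not know the optimal order for this larger class.

## 6 Optimality of the estimates

We hide the solution at the end of a chain of orthogonal directions, of which each query reveals at most one. This scheme goes back to Nemirovsky and Yudin (1983), and Woodworth and Srebro (2016) used random directions against proximal oracles. In the first two theorems below, $F$ is fixed and the chain is hidden entirely in $C$.

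**Lemma 6.1** *Let $F$ be monotone, let $C=\operatorname{conv}X$ be closed, and let $w\in C$. If $\langle F(w),x-w\rangle\ge\alpha\|x-w\|$ for all $x\in X$, then $C^*=\{w\}$, and $C^*$ is weakly sharp with modulus $\alpha$.*

**Proof** The closed convex cone $\{v:\langle F(w),v\rangle\ge\alpha\|v\|\}$ contains $C-w$, and hence $T_C(w)$. So $w\in C^*$. Any $x\in C^*$ satisfies
$$0\ge\langle F(x),x-w\rangle\ge\langle F(w),x-w\rangle\ge\alpha\|x-w\| .$$
Thus $C^*=\{w\}$, and (4) holds. □

**Theorem 6.1** *Let $L,\alpha,G,D$ satisfy $\kappa,\Gamma\ge1$ and $K:=K(\kappa,\Gamma)\ge625$, and let $\tau\in(0,1)$. For all sufficiently large $n$, the mapping*
$$F(a,b,c)=L\,(0,\,c,\,-b)\quad\text{on }H=\mathbb R^n\times\mathbb R^n\times\mathbb R^n\tag{15}$$
*has the following property. For every randomized method that uses at most $K/25-3$ projections, there are a compact convex set $C$ and a point $x_0\in C$ such that Assumption 2.1 holds, the solution is unique, and the method returns it with probability at most $\tau$. This is true even if the method knows $F$.*

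**Proof** The mapping (15) is linear and skew-symmetric with norm $L$, so it is monotone and $L$-Lipschitz.

*Step 1: parameters.* Put $\Gamma_0=\min\{\kappa,\Gamma\}$ and $\Lambda=\min\{1+\ln(\kappa/\Gamma_0),\Gamma_0^2\}$. Then $\Lambda\ge1$ and $K=\Gamma_0\sqrt\Lambda\le\Gamma_0^2$, so $\Gamma_0\ge25$. Define
$$N=\lfloor K/25\rfloor,\qquad m=\max\Big\{1,\frac{\Gamma_0}{25\sqrt\Lambda}\Big\}.$$
We have $mN\le\Gamma_0^2/25$, $m\le\Gamma_0/25$ and $N/m\le\Lambda$. Since $\exp(\Lambda)\le\exp(1)\kappa/\Gamma_0$ and $9\exp(1)<25$, it follows that
$$9mN\le\Gamma^2,\qquad 9m\exp(N/m)\le\kappa.\tag{16}$$
Set $\beta=3\alpha\sqrt m/L$ and $\ell_i=\beta\exp((N-i)/m)$ for $1\le i\le N$.

*Step 2: the feasible set.* For orthonormal $e_1,\dots,e_N\in\mathbb R^n$, let
$$a_i=(e_i,0,0),\qquad b_i=(0,e_i,0),\qquad c_i=(0,0,e_i),$$
and let $B_i$ be the span of these three vectors. Define
$$w_k=\sum_{i\le k}(2\ell_ia_i+\beta c_i)+\ell_{k+1}(a_{k+1}+b_{k+1})\quad(0\le k<N),\qquad w_N=\sum_{i\le N}(2\ell_ia_i+\beta c_i).$$
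For $j>k$, the component of $w_j-w_k$ in $B_{k+1}$ is $\ell_{k+1}(a_{k+1}-b_{k+1})+\beta c_{k+1}$. Therefore
$$w_j-w_k\in B_{k+1}\oplus\dots\oplus B_N,\qquad w_j-w_k\perp w_0,\dots,w_k .\tag{17}$$

Let $g=F(w_N)=L\beta\sum_ib_i$. For $k<N$, the inequalities $\ell_i\ge\beta$ and $m\ge1$ give
$$\|w_k-w_N\|^2\le5\sum_{i>k}\ell_i^2\le\frac{5\ell_{k+1}^2}{1-\exp(-2/m)}\le5\Big(1+\frac m2\Big)\ell_{k+1}^2<9m\,\ell_{k+1}^2 .$$
Consequently
$$\langle g,w_k-w_N\rangle=L\beta\ell_{k+1}=3\alpha\sqrt m\,\ell_{k+1}>\alpha\|w_k-w_N\|.\tag{18}$$
By (16) we also have
$$\|g\|=3\alpha\sqrt{mN}\le G,\qquad\|w_0-w_N\|\le\frac{9m\alpha}L\exp(N/m)\le D .$$
The increments $w_{k+1}-w_k$ are mutually orthogonal by (17). Hence $\|w_j-w_k\|\le D$ for all $j,k$.

The inequalities (18) are strict, and their two sides do not depend on $n$ or on the $e_i$. The function $\langle g,\cdot-w_N\rangle-\alpha\|\cdot-w_N\|$ is $(G+\alpha)$-Lipschitz. So there is $\varepsilon\in(0,D/N)$, independent of $n$ and the $e_i$, such that this function is nonnegative on every ball $w_k+\varepsilon_k\mathbb B$, where $\varepsilon_k=(N-k)\varepsilon$. Put
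$$C_k=\operatorname{conv}\bigcup_{i\le k}(w_i+\varepsilon_i\mathbb B),\qquad C=C_N,\qquad x_0=w_0.\tag{19}$$
By Lemma 6.1, Assumption 2.1 holds and $C^*=\{w_N\}$. For $k<N$, the set $C_k$ depends only on $e_1,\dots,e_{k+1}$.

*Step 3: what a projection reveals.* Fix $1\le k<N$. Let $Q_k$ be the orthogonal projector onto $B_{k+1}\oplus\dots\oplus B_N$. For $z\in H$, let $z'$ be its component orthogonal to $B_1\oplus\dots\oplus B_k$. With $\delta=\varepsilon/(4D)<1/2$, we claim that
$$\|Q_kz\|\le\delta\|z'\|\quad\Longrightarrow\quad P_C(z)=P_{C_k}(z).\tag{20}$$

This is clear if $z\in C_k$. Otherwise let $x=P_{C_k}(z)$ and $h=(z-x)/\|z-x\|$. Write $x$ as a convex combination $\sum_{i\le k}t_i(w_i+\varepsilon_ih_i)$ with $h_i\in\mathbb B$. The point $x$ maximizes $\langle h,\cdot\rangle$ over $C_k$, so $h_i=h$ whenever $t_i>0$. Thus $z=w+\rho h$, where $w=\sum_{i\le k}t_iw_i$ and $\rho>0$.

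The vector $w'$ lies in the range of $Q_k$, and $Q_kz'=Q_kz$. Therefore
$$\rho\ge\|z'-w'\|\ge\|z'-Q_kz'\|\ge\tfrac12\|z'\| .$$
For $j>k$, (17) now gives
$$\rho\langle h,w_j-w_k\rangle=\langle Q_kz,w_j-w_k\rangle\le\delta\|z'\|D\le\rho\varepsilon .$$
It follows that
$$\langle h,w_j\rangle+\varepsilon_j\le\langle h,w_k\rangle+\varepsilon_k\le\langle h,x\rangle .$$
So $x$ maximizes $\langle h,\cdot\rangle$ over all of $C$, and (3) proves (20).

*Step 4: random directions.* Choose $(e_1,\dots,e_N)$ uniformly among orthonormal families, independently of the seed of the method. We may assume that the method makes exactly $N-2$ projection queries. Evaluations of $F$ carry no information about the $e_i$.

Consider the auxiliary run in which the $k$th query $z_k$ receives the answer $P_{C_k}(z_k)$. The point $x_0$ depends only on $e_1$. By induction, $z_k$ depends only on the seed and $e_1,\dots,e_k$. Conditionally on these, each later $e_i$ is uniform on the unit sphere of $\{e_1,\dots,e_k\}^\perp$. Hence the conditional expectation of $\|Q_kz_k\|^2$ is
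$$\frac{N-k}{n-k}\,\|z_k'\|^2 .$$
By Markov's inequality, the hypothesis of (20) holds at all queries, except on an event of probability at most $N^2/((n-N)\delta^2)$. This is at most $\tau$ for large $n$. Outside that event, the true run coincides with the auxiliary run.

The output of the auxiliary run depends only on the seed and $e_1,\dots,e_{N-1}$. Given these, $w_N$ determines $e_N$, whose conditional distribution has no atoms. So this output equals $w_N$ with probability zero. The success probability of the true run, averaged over the $e_i$, is therefore at most $\tau$. Some fixed family satisfies the same bound. □

Since $K(\kappa,\Gamma)<625$ means that $O(1)$ projections suffice, Theorems 5.1 and 6.1 together establish the order (1). A simpler chain shows that Theorem 4.2 is optimal too.

**Theorem 6.2** *Let $\Gamma_0=\min\{\kappa,\Gamma\}\ge6$. The conclusion of Theorem 6.1 holds for randomized methods that access $C$ only through at most $\Gamma_0^2/9-3$ linear minimization calls, with a suitable choice of the returned minimizers. The set $C$ can be taken to have diameter at most $4D$.*

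**Proof** Keep $F$, $b_i$, $c_i$ and $Q_k$ from the previous proof. Put $N=\lfloor\Gamma_0^2/9\rfloor$, $\beta=2\alpha/L$ and
$$w_k=\beta\sum_{i\le k}c_i+\beta\sqrt N\,b_{k+1}\quad(0\le k<N),\qquad w_N=\beta\sum_{i\le N}c_i .$$
Then $g=F(w_N)$ has norm $2\alpha\sqrt N\le G$. For $k<N$,
$$\|w_k-w_N\|\le\beta\sqrt{2N}\le D,\qquad\langle g,w_k-w_N\rangle=2\alpha\beta\sqrt N>\alpha\|w_k-w_N\| .$$
Choose $\varepsilon$ and $\delta$ as before, and define $C_k$, $C$ and $x_0$ by (19). Then Assumption 2.1 holds, $C^*=\{w_N\}$ and $C\subset w_N+2D\mathbb B$.

When asked to minimize $\langle-z,\cdot\rangle$, the oracle returns $w_0$ if $z=0$. Otherwise it returns $w_i+\varepsilon_ih$, where $h=z/\|z\|$ and $i$ is the least index maximizing $\langle h,w_i\rangle+\varepsilon_i$.

For $j>k$, the vector $w_j-w_k$ lies in the range of $Q_k$ and has norm at most $2D$. If $\|Q_kz\|\le\delta\|z'\|$, then $\langle h,w_j-w_k\rangle\le2\delta D<\varepsilon$. So $i\le k$, and the answer is the one that the same rule gives for $C_k$. This replaces (20), and Step 4 applies unchanged. □

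Finally, we show that the number of evaluations in Theorem 5.1 has the right order. The mapping below is a skew-symmetric chain, of the kind used for saddle point problems by Ouyang and Xu (2021).

**Theorem 6.3** *Let $\Gamma\ge\sqrt2$, $\kappa\ge8$ and $N=\lfloor\kappa/4\rfloor$, and let $P$ be any nonnegative integer. Every deterministic method that uses at most $P$ projections and fewer than $N$ evaluations of $F$ fails on some problem in $\mathbb R^{P+2N}$ that satisfies Assumption 2.1.*

**Proof** Put $\beta=2\alpha\sqrt{2N}/L$. For orthonormal $e_1,\dots,e_N$, let
$$w_k=\beta\sum_{i\le k}e_i\quad(0\le k<N),\qquad w_N=w_{N-1}+\beta\sqrt N\,e_N .$$
Take $C_k=\operatorname{conv}\{w_0,\dots,w_k\}$, $C=C_N$ and $x_0=0$. With $s_i=L/2$ for $i\le N-2$ and $s_{N-1}=L/(2\sqrt N)$, define
$$F(x)=\sum_{i=1}^{N-1}s_i\big(\langle x,e_{i+1}\rangle e_i-\langle x,e_i\rangle e_{i+1}\big)-\frac{L\beta}2e_1 .$$
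The linear part is skew-symmetric with norm at most $L$. Direct substitution gives $F(w_N)=-\sqrt2\,\alpha e_N$. For $k<N$,
$$\|w_k-w_N\|\le\beta\sqrt{2N}\le D,\qquad\langle F(w_N),w_k-w_N\rangle=\alpha\beta\sqrt{2N}.$$
By Lemma 6.1, Assumption 2.1 holds and $C^*=\{w_N\}$.

We choose $e_k$ when the $k$th evaluation is requested. It is taken orthogonal to the earlier $e_i$ and to all query points so far, including the current one. The remaining vectors are chosen in the same way after the method stops, and orthogonal to its output as well. The dimension permits these choices.

After $k$ evaluations, a new query point $z$ is thus orthogonal to $e_{k+1},\dots,e_N$. Hence $F(z)$ depends only on $z$ and $e_1,\dots,e_{k+1}$. The orthogonal projector onto $\{e_{k+1},\dots,e_N\}^\perp$ fixes $z$ and maps $C$ onto $C_k\subset C$, so $P_C(z)=P_{C_k}(z)$. All answers can therefore be given from vectors already chosen, and they are correct for the final problem. The output is orthogonal to $e_N$, so it differs from $w_N$. □

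**Remark 6.1** The extragradient, FBF, subgradient extragradient and Popov methods make at most two evaluations per projection onto $C$. By Theorem 6.3, with any deterministic step size rule they need a number of projections of order at least $\kappa$ in the worst case, even for $\Gamma=\sqrt2$. On the same class of problems, the number of projections in Theorem 5.1 is bounded by an absolute constant.

## References

Al-Homidan S, Ansari QH, Nguyen LV (2017) Finite convergence analysis and weak sharp solutions for variational inequalities. Optim Lett 11:1647–1662

Burke JV, Ferris MC (1993) Weak sharp minima in mathematical programming. SIAM J Control Optim 31:1340–1359

Censor Y, Gibali A, Reich S (2011) The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 148:318–335

Eckstein J, Svaiter BF (2008) A family of projective splitting methods for the sum of two maximal monotone operators. Math Program 111:173–199

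Eckstein J, Svaiter BF (2009) General projective splitting methods for sums of maximal monotone operators. SIAM J Control Optim 48:787–811

Facchinei F, Pang J-S (2003) Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York

Garber D (2026) Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423

Grimmer B, Liu N (2026) Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608

He BS, Yang H, Wang SL (2000) Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J Optim Theory Appl 106:337–356

Juditsky A, Nemirovski A (2016) Solving variational inequalities with monotone operators on domains given by linear minimization oracles. Math Program 156:221–256

Korpelevich GM (1976) The extragradient method for finding saddle points and other problems. Ekonomika i Mat Metody 12:747–756

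Lan G (2013) The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550

Lan G, Ouyang Y (2021) Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996

Lee S, Kim D (2021) Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. Adv Neural Inf Process Syst 34

Mahdavi M, Yang T, Jin R, Zhu S, Yi J (2012) Stochastic gradient descent with only one projection. Adv Neural Inf Process Syst 25

Marcotte P, Zhu DL (1998) Weak sharp solutions of variational inequalities. SIAM J Optim 9:179–189

Matsushita S, Xu L (2014) On finite convergence of iterative methods for variational inequalities in Hilbert spaces. J Optim Theory Appl 161:701–715

Nemirovsky AS, Yudin DB (1983) Problem Complexity and Method Efficiency in Optimization. Wiley, New York

Novikoff ABJ (1962) On convergence proofs on perceptrons. Proc Symp Math Theory Automata 12:615–622

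Ouyang Y, Xu Y (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math Program 185:1–35

Popov LD (1980) A modification of the Arrow–Hurwicz method for search of saddle points. Math Notes Acad Sci USSR 28:845–848

Rockafellar RT (1976) Monotone operators and the proximal point algorithm. SIAM J Control Optim 14:877–898

Roulet V, d'Aspremont A (2020) Sharpness, restart, and acceleration. SIAM J Optim 30:262–289

Thekumparampil KK, Jain P, Netrapalli P, Oh S (2020) Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. Adv Neural Inf Process Syst 33. arXiv:2010.01848

Trinh TQ, Vinh LV, Vuong PT (2022) Finite convergence of extragradient-type methods for solving variational inequalities under weak sharp condition. Comput Appl Math 41:400

Tseng P (2000) A modified forward-backward splitting method for maximal monotone mappings. SIAM J Control Optim 38:431–446

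Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. Adv Neural Inf Process Syst 29

Yang T, Lin Q, Zhang L (2017) A richer theory of convex constrained optimization with reduced projections and improved rates. Proc 34th Int Conf Mach Learn, PMLR 70. arXiv:1608.03487
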